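\documentclass{siamart220329}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{{\sc Remark}}
\newtheorem{example}[theorem]{{\sc Example}}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\bone{{\bf 1}}
\def\Q{\mathcal{Q}}
\def\G{\mathcal{G}}

\title{The memory needed to update \lowercase{$f$}-centralities on temporal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of a temporal network with $n$ nodes and $N$ time frames must be remembered in order to update its $f$-centrality. We assume that weighted out-degrees are at most one and that the attenuation factor is fixed. If $f$ is not rational, every continuous summary that permits exact updates consists of at least $n^2N$ real numbers, as many as the network itself. For exponential centrality with a fixed relative error, we show that time-invariant linear updates need $\Theta(n^2N^{1/2})$ real numbers, whereas the optimal memory over all algorithms is $n^2N^{1/4}$ bits up to logarithmic factors. The lower bounds in these two statements assume that $\log n$ is at most a small multiple of $\sqrt N$. The second one holds for randomized algorithms and undirected networks, and is matched by a deterministic nonlinear update. For the Mittag-Leffler function with parameter $\alpha>0$, the two exponents become $1/(1+\alpha)$ and $1/(2+2\alpha)$.
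\end{abstract}

\begin{keywords}
temporal network, $f$-centrality, Mittag-Leffler function, streaming algorithm, lower bound
\end{keywords}

\section{Introduction}
Many networks are observed one snapshot at a time. The result is a \emph{temporal network}, that is, a sequence of graphs, called time frames, on a common set of nodes. A standard way to rank the nodes is to count the time-respecting walks that leave each of them, giving weight $c_kt^k$ to a walk of length $k$. Here $t>0$ is an attenuation factor and $f(z)=\sum_k c_kz^k$, and the resulting score is the \emph{$f$-centrality}. The resolvent yields Katz centrality and $f=\exp$ yields exponential centrality. The Mittag-Leffler functions interpolate between the two \cite{AD}.

Katz centrality is easy to keep up to date, because it is obtained from a product of $n\times n$ resolvents \cite{GPHE}. Thus $n^2$ numbers summarize any number $N$ of frames. Arrigo, Higham, Noferini and Wood \cite{AHNW} showed that the analogous product gives the wrong weights for general $f$, and replaced it by an edge-level formula. Noferini, Vrontos and Wood \cite{NVW} then expressed every $f$-centrality through a function of an $Nn\times Nn$ block matrix $\mathcal A$. They also observed \cite[Subsection 3.4]{NVW} that a new frame modifies $\mathcal A$ by a term of low rank, so that methods such as \cite{BKS} apply. This approach retains all the frames, which amount to $n^2N$ numbers for a dense network.

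Our aim is to determine how far this storage can be reduced. We fix $t$ and assume that weighted out-degrees are at most one. Table \ref{tab} gives the answers. Exact updates from a continuous summary allow no saving at all unless $f$ is rational. If a relative error is allowed, then truncating the Taylor series is optimal, up to a constant, among time-invariant linear updates. In particular, no fixed rational approximant or quadrature rule improves the order of growth. A nonlinear update replaces the dependence on $N$ by its square root, and our main lower bound shows that no algorithm can go further, apart from logarithmic factors.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Update (unit of memory) & $f=\exp$ & Mittag-Leffler & Theorem\\
\hline
Exact, continuous (reals) & $n^2N$ & $n^2N$ & \ref{thm:exact}\\
Approximate, linear (reals) & $\Theta(n^2N^{1/2})$ & $\Theta(n^2N^{1/(1+\alpha)})$ & \ref{thm:linear}\\
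Approximate, arbitrary (bits) & $\widetilde\Theta(n^2N^{1/4})$ & $\widetilde\Theta(n^2N^{1/(2+2\alpha)})$ & \ref{thm:upper}, \ref{thm:lower}\\
\hline
\end{tabular}
\caption{Worst-case memory kept between frames. The last two rows assume a fixed relative error, large $N$, and $2\le n\le \exp(cN^{1/(1+\alpha)})$ for a constant $c>0$; the exponential has $\alpha=1$. A tilde hides powers of $\log(nN)$.}
\label{tab}
\end{table}

Earlier ways to reduce the cost of temporal centralities include sparsifying the product of resolvents \cite{AH}, streaming over the edges for strictly time-increasing walks \cite{OMK}, and truncating Katz updates in a failure-aware model \cite{BGSS}. We are not aware of previous memory lower bounds for temporal $f$-centralities. The closest result in spirit is due to Andersson and Yehudayoff \cite{AY}, who use Hankel matrices to relate the space required by exact online convolution to the rationality of a generating function. Theorem \ref{thm:exact} rests on the same classical link. There are also memory bounds for time-decayed sums \cite{CS} and for linear models of power-law kernels \cite{Song}. In those problems the weight of an item depends on its age. Here it depends on the length of a walk, which is controlled by the input and is partly decided by frames yet to come.

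Section \ref{sec:bg} introduces the notation, the models of computation and three auxiliary lemmas. Section \ref{sec:main} proves the results in the order of Table \ref{tab}. The lemmas concern only Taylor coefficients, and their proofs are collected in Appendix \ref{app}.

\section{Background}\label{sec:bg}
\subsection{Temporal networks and $f$-centralities}
We identify a weighted digraph, possibly with loops, with its adjacency matrix.

\begin{definition}[Normalized temporal network]
A frame is a nonnegative matrix $A\in\R^{n\times n}$ with $A\bone\le\bone$ entrywise. A network is a finite sequence of frames $\G=(A_{[1]},\dots,A_{[m]})$. It is undirected if all frames are symmetric, and unweighted if all entries lie in $\{0,1\}$.
\end{definition}

Any other fixed bound on the row sums can be absorbed into $t$. The coefficient of $z^k$ in the $(i,j)$ entry of
\[\Q(z)=(I-zA_{[1]})^{-1}\cdots(I-zA_{[m]})^{-1}\]
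is the total weight of the time-respecting walks of length $k$ from $i$ to $j$ \cite{GPHE}. Each row sum of $\Q(z)$ is bounded by $(1-z)^{-m}$, coefficient by coefficient.

\begin{definition}[$f$-centrality]
Let $f(z)=\sum_k c_kz^k$ with $c_k\geq0$, and let $t>0$ be smaller than its radius of convergence. Put $\gamma_k=c_kt^k$, and let $\Lambda(h)=\sum_k\gamma_kh_k$ for a power series $h=\sum_k h_kz^k$. The $f$-centrality of node $i$ is
\[x_i(\G)=\Lambda\big(e_i^T\Q(z)\bone\big).\]
\end{definition}

By \cite[Theorem 3.3]{NVW}, this is the $i$th entry of $f(t\mathcal A)\bone$.

\subsection{Update algorithms}
We measure only what is carried over from one frame to the next. All algorithms may depend on $n$, $N$, $f$, $t$ and the required accuracy.

\begin{definition}[Update algorithm]\label{def:alg}
An update algorithm with $D$ bits of memory holds a string of $D$ bits. When a frame arrives, it computes a new string from the old one, the frame, the index of the frame and, possibly, random bits. The frame is then discarded. Estimates of the centralities are computed from the current string.
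\end{definition}

\begin{definition}[Linear update]\label{def:lin}
A (time-invariant) linear update of dimension $D$ consists of $s_0\in\R^D$, $U\in\R^{n\times D}$ and an arbitrary map $M$ from frames to $\R^{D\times D}$. After $m$ frames, its estimate of the centrality vector is $UM(A_{[m]})\cdots M(A_{[1]})s_0$.
\end{definition}

\begin{example}
Katz centrality is given by a linear update of dimension $n^2$, and so is the vector $e^{tA_{[1]}}\cdots e^{tA_{[m]}}\bone$. Storing finitely many values and derivatives of $\Q(z)$ at fixed points of the open unit disc is also a linear update. This covers the replacement of $f$ by a fixed polynomial, or by a fixed rational function without poles in $|z|\le t$, such as one obtained by discretizing Cauchy's integral for $f(t\mathcal A)$.
\end{example}

\subsection{Mittag-Leffler centralities}\label{sec:ML}
Except in Subsection \ref{sec:exact}, we fix $\alpha,t>0$, take $f$ to be the Mittag-Leffler function $E_\alpha$, and assume $n,N\ge2$. We write
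\[\gamma_k=\frac{t^k}{\Gamma(\alpha k+1)},\qquad \beta=\frac1{1+\alpha},\qquad L=\lceil N^{\beta}\rceil .\]
Note that $E_1=\exp$ and that $x_i\ge\gamma_0=1$. Constants may always depend on $\alpha$ and $t$. A \emph{nonnegative series} is a nonzero power series with nonnegative coefficients that converges for $|z|<1$.

The first lemma says that walks much longer than $L$ are negligible.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\zeta=L/(2N)$. Then $(1-\zeta)^{-N}\le e^L$. Moreover, there is a constant $C_0\geq1$ such that, for $0<\delta<1$ and $K=\lceil C_0L+\log(1/\delta)\rceil$, every nonnegative series with $h(\zeta)\le e^L$ satisfies $\sum_{k>K}\gamma_kh_k\le\delta$.
\end{lemma}

The second says that the Hankel matrix $(\gamma_{k+l})$ is close to a matrix of low rank in the entrywise relative sense.

\begin{lemma}[Relative low-rank approximation]\label{lem:rank}
Let $K\ge1$ and $0<\delta\le1/2$. There are $J=O(\sqrt K\log^2(K/\delta))$ and vectors $\mathbf a_k,\mathbf b_l\in\R^J$ such that
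\[|\mathbf a_k^T\mathbf b_l-\gamma_{k+l}|\le\delta\gamma_{k+l}\qquad(0\le k,l\le K).\]
\end{lemma}

The third compares $\Lambda(h)$ with a single value of $h$, in the manner of the saddle-point method \cite[Chapter VIII]{FS}. Let $\phi(y)=y\log t-\log\Gamma(\alpha y+1)$ and, for real $\kappa$, set $z_\kappa=e^{\phi'(\kappa)}$ and $\Phi_\kappa=e^{\phi(\kappa)-\kappa\phi'(\kappa)}$. Stirling's formulae for $\log\Gamma$ and its derivative give
\begin{equation}\label{eq:stirling}
z_\kappa\sim t(\alpha\kappa)^{-\alpha},\qquad \log\Phi_\kappa\sim\alpha\kappa\qquad(\kappa\to\infty).
\end{equation}
We always take $\kappa\geq4$ so large that $z_\kappa\le1/2$. For a nonnegative series $h$, let $\mu(h)$ and $\sigma^2(h)$ be the mean and variance of the probability distribution $k\mapsto h_kz_\kappa^k/h(z_\kappa)$. They are the values at $z_\kappa$ of $(z\frac{d}{dz})\log h$ and $(z\frac{d}{dz})^2\log h$, so they add when series are multiplied. Put
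\[\lambda=\frac{z_\kappa}{1-z_\kappa},\qquad \nu=-\log(1-z_\kappa).\]
Then $z_\kappa\le\nu\le\lambda\le1$, and $\lambda/z_\kappa\to1$ as $\kappa\to\infty$. A unit loop that lasts for $m$ frames has the series $h=(1-z)^{-m}$, for which
\begin{equation}\label{eq:loop}
h(z_\kappa)=e^{m\nu},\qquad\mu(h)=m\lambda,\qquad\sigma^2(h)=m\lambda(1+\lambda)\le2m\lambda .
\end{equation}

\begin{lemma}[Localization]\label{lem:tilt}
Let $h$ be a nonnegative series. Then
\begin{enumerate}
\item[(i)] $\Lambda(h)\le\Phi_\kappa h(z_\kappa)$.
\end{enumerate}
For each $V\ge1$ there are $c_V,C_V>0$ such that, whenever $\kappa\ge C_V$ and $\sigma^2(h)\le V\kappa$,
\begin{enumerate}
\item[(ii)] $\Lambda(h)\ge c_V\Phi_\kappa h(z_\kappa)$ if $|\mu(h)-\kappa|\le1$;
\item[(iii)] $\Lambda(h)\le C_V\,\kappa\,(\mu(h)-\kappa)^{-2}\,\Phi_\kappa h(z_\kappa)$ if $\mu(h)\ne\kappa$.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:g}
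Let $g(m)=1+\Lambda(z(1-z)^{-m})$. As $m\to\infty$ we have $\log g(m)\sim a m^\beta$, where $a=(1+\alpha)(t\alpha^{-\alpha})^\beta$.
\end{corollary}
\begin{proof}
For large $m$, continuity and \eqref{eq:stirling} give a $\kappa$ with $m\lambda=\kappa$ and $\kappa\sim(t\alpha^{-\alpha}m)^\beta$. The series $h=z(1-z)^{-m}$ has mean $\kappa+1$ and variance at most $2\kappa$. By (i) and (ii), $\log\Lambda(h)=\log\Phi_\kappa+\log z_\kappa+m\nu+O(1)\sim(1+\alpha)\kappa$.
\end{proof}

\section{Optimal memory for updating $f$-centralities}\label{sec:main}
\subsection{Exact updates}\label{sec:exact}
In this subsection $f$ is general. We show that the storage used in \cite{NVW} cannot be reduced by even one real number, and that a single further frame is enough to force this.

\begin{theorem}[No exact compression]\label{thm:exact}
Suppose that $f$ is not rational. Let $\Sigma$ be a continuous map from the networks with $n$ nodes and $N$ frames to $\R^D$. If, for every network $\G$ and frame $B$, the centrality vector of $(\G,B)$ is determined by $\Sigma(\G)$ and $B$, then $D\ge n^2N$. If only undirected networks are considered, then $D\ge n(n+1)N/2$.
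\end{theorem}
\begin{proof}
For $B=se_je_j^T$ with $0\le s\le1$, we have the convergent expansion
\[x_i(\G,B)=x_i(\G)+\sum_{l\ge1}s^l\Lambda(z^l\Q_{ij}).\]
Suppose that $\Sigma(\G)=\Sigma(\G')$. Then $h=\Q_{ij}-\Q'_{ij}$ satisfies $\Lambda(z^lh)=0$ for all $l\ge1$. Write $h=p/q$ with polynomials $p,q$. By linearity,
\[\sum_kp_k\gamma_{k+l}=\Lambda(z^lqh)=0\qquad(l\ge1).\]
If $p\ne0$, this recurrence makes $f$ rational. Hence $p=0$, and so $\Sigma(\G)$ determines $\Q$.

Now consider the polynomial map $\Pi$ that sends $N$ real matrices to the coefficients of $(I-zA_{[N]})\cdots(I-zA_{[1]})=\Q(z)^{-1}$. At the point $A_{[\tau]}=\tau I$, its differential is
\[(H_1,\dots,H_N)\mapsto-z\sum_\tau H_\tau\prod_{\tau'\ne\tau}(1-\tau'z).\]
Evaluation at $z=1/\tau$ shows that this is injective. Therefore some maximal minor of the Jacobian is a nonzero polynomial, and it is nonzero at some interior point of the set of networks. Near that point $\Pi$ is injective, and hence so is $\Sigma$. Invariance of domain gives $D\ge n^2N$. The matrices $se_je_j^T$ and $\tau I$ are symmetric, so the same argument works within the space of symmetric matrices.
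\end{proof}

\subsection{Linear updates}
We return to $f=E_\alpha$. The next theorem shows that a linear update of too small a dimension errs by an exponentially large factor. The proof is related to Tur\'an's power sum method \cite{Turan}: a sequence that obeys a short recurrence cannot have a sharp interior peak under each of a whole interval of geometric rescalings.

\begin{theorem}[Optimal dimension of linear updates]\label{thm:linear}
\begin{enumerate}
\item For $0<\varepsilon<1$, there is a linear update of dimension $O(n^2(L+\log(1/\varepsilon)))$ that has relative error at most $\varepsilon$ at every node of every network with at most $N$ frames.
\item There are constants $c,N_0>0$ with the following property. Let $N\ge N_0$ and $2\le n\le e^{cL}$. If a linear update is correct within a factor $e^{cL}$ at every node of every unweighted network with at most $N$ frames, then its dimension is at least $cn^2L$.
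\end{enumerate}
\end{theorem}
\begin{proof}
For item 1, store the coefficients of $\Q$ up to degree $K$, and apply Lemma \ref{lem:trunc} with $\delta=\varepsilon$.

For item 2, let $b=\lfloor N/(3L)\rfloor$ and $\chi(y)=a(y/3)^\beta$. By Corollary \ref{cor:g},
\begin{equation}\label{eq:chi}
\log g(kb)=L\chi(k/L)+o(L)\quad\text{uniformly for }0\le k\le2L.
\end{equation}
The function $\chi$ is strictly increasing and strictly concave. Thus $\mathcal I=\{e^{\chi'(1+y)}:1/3\le y\le2/3\}$ is an interval $[\xi_0,\xi_1]$ with $1<\xi_0<\xi_1$. For $\xi\in\mathcal I$, the function $\chi(1+y)-y\log\xi$ attains its maximum $H(\xi)$ over $[0,1]$ at a unique point, which lies in $[1/3,2/3]$. By compactness there is a constant $\varrho>0$ such that, for all $\xi\in\mathcal I$,
\begin{equation}\label{eq:gap}
\begin{aligned}
\chi(1+y)-y\log\xi&\le H(\xi)-\varrho&&\text{for }y\in[0,1/4]\cup[3/4,1],\\
\chi(y)-y\log\xi&\le H(\xi)-\varrho&&\text{for }y\in[0,1].
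\end{aligned}
\end{equation}
We take $c\le\varrho/5$.

Let $p=\lfloor n/2\rfloor$ and choose distinct nodes $u_1,\dots,u_p,v_1,\dots,v_p$. For pairs $P=(i,j)$, $P'=(i',j')$ and $0\le k\le L$, consider the following network. Its first frame is the single edge $u_i\to v_j$. The next $kb$ frames equal the matrix $I_v$ that has a loop at each of $v_1,\dots,v_p$. The last $Lb$ frames consist of a loop at $v_{j'}$. There are at most $N$ frames. The centrality of $u_{i'}$ is $g((L+k)b)$ if $P=P'$, and is at most $g(kb)$ otherwise. Its estimate is positive and has the form
\[y_{P'P}(k)=w_{P'}^TZ^ks_P,\qquad Z=M(I_v)^b,\]
where $s_P\in\R^D$ depends only on $P$, and $w_{P'}\in\R^D$ only on $P'$.

Let $d=\lfloor D/p^2\rfloor$. It suffices to prove that $d=\Omega(L)$, so assume $d\le L/4$. The $p^2(d+1)>D$ vectors $Z^ls_P$, $0\le l\le d$, satisfy a relation $\sum_{P,l}q_{P,l}Z^ls_P=0$ with $\sum_{P,l}|q_{P,l}|=1$. Multiply it by $\xi^{-k}w_{P'}^TZ^k$ and sum over $0\le k\le L-d$. This gives
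\begin{equation}\label{eq:rel}
\sum_{P,l}q_{P,l}\,\xi^l\sum_{k=l}^{L-d+l}\xi^{-k}y_{P'P}(k)=0 .
\end{equation}
Every inner sum includes the range $L/4\le k\le3L/4$. The terms in that range with $P=P'$ add up to $q_{P'}(\xi)T$, where $q_{P'}(\xi)=\sum_lq_{P',l}\xi^l$ and, by \eqref{eq:chi},
\[T=\sum_{L/4\le k\le3L/4}\xi^{-k}y_{P'P'}(k)\ge e^{L(H(\xi)-c-o(1))}.\]
By \eqref{eq:chi} and \eqref{eq:gap}, the remaining terms of \eqref{eq:rel} have total absolute value at most $\xi^d(L+1)e^{L(H(\xi)-\varrho+c+o(1))}$. Both estimates are uniform in $\xi$ and $P'$. Hence, for large $N$,
\[|q_{P'}(\xi)|\le\xi_1^de^{-\varrho L/2}\qquad(\xi\in\mathcal I).\]

Interpolate $q_{P'}$ at $d+1$ equally spaced points of $\mathcal I$. The absolute values of the coefficients of the $j$th Lagrange polynomial, $0\le j\le d$, add up to at most
\[\frac1{j!\,(d-j)!}\left(\frac{(1+\xi_1)d}{\xi_1-\xi_0}\right)^d .\]
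Summing over $j$, we get $\sum_l|q_{P',l}|\le C^de^{-\varrho L/2}$ with $C=2e\xi_1(1+\xi_1)/(\xi_1-\xi_0)$. Summing over $P'$, we conclude that $1\le n^2C^de^{-\varrho L/2}\le C^de^{-\varrho L/10}$. Thus $d=\Omega(L)$, and the statement follows after decreasing $c$.
\end{proof}

\subsection{A nonlinear update}
We can go below Theorem \ref{thm:linear} by letting each pair of nodes choose which walk lengths to store. The tool is Carath\'eodory's theorem, applied repeatedly as in the recombination of cubature measures \cite{LL}. Since it preserves nonnegativity, later frames do not amplify relative errors.

\begin{theorem}[Nonlinear update]\label{thm:upper}
For $0<\varepsilon<1$, there is a deterministic update algorithm with
\[O\big(n^2\sqrt L\,\log^4(nN/\varepsilon)\big)\]
bits of memory that has relative error at most $\varepsilon$ at every node of every network with at most $N$ frames. It does not use the index of the current frame.
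\end{theorem}
\begin{proof}
Let $\delta=\varepsilon/(10N)$. Take $\zeta,K$ from Lemma \ref{lem:trunc} and $J,\mathbf a_k$ from Lemma \ref{lem:rank}, so that $J=O(\sqrt L\log^3(N/\varepsilon))$. Set
\[\eta=\frac{\delta\,\zeta^Ke^{-L}}{n(K+1)E_\alpha(t)}.\]
The state is an $n\times n$ matrix $X(z)$ of polynomials with nonnegative coefficients and degree at most $K$. Initially $X=I$, and the estimate for node $i$ is $\Lambda(e_i^TX\bone)$. A frame $A$ is processed in three steps.
\begin{enumerate}
\item Let $Y$ be the truncation of $X(z)(I-zA)^{-1}$ to degree $K$.
\item Replace each entry $y$ of $Y$ by a polynomial $y'$ of degree at most $K$, with nonnegative coefficients of which at most $J+1$ are nonzero, such that
\[\sum_ky'_k\mathbf a_k=\sum_ky_k\mathbf a_k,\qquad y'(\zeta)=y(\zeta).\]
This is possible by Carath\'eodory's theorem for cones in $\R^{J+1}$. Call the result $Y'$.
\item Round each coefficient down to $\lceil\log_2(1/\delta)\rceil+1$ significant bits, and replace it by zero if the result is less than $\eta$. This is the new $X$.
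\end{enumerate}

Let $X^{(\tau)}$ be the state after $\tau$ frames. Truncation and steps 2 and 3 do not increase any value at $\zeta$. Therefore
\begin{equation}\label{eq:inv}
X^{(\tau)}(\zeta)\bone\le(1-\zeta)^{-\tau}\bone .
\end{equation}
In particular, every nonzero coefficient lies in $[\eta,\zeta^{-K}e^L]$. Its degree, mantissa and exponent fit in $O(\log(nN/\varepsilon))$ bits, which proves the memory bound.

To bound the error, fix a network with $m\le N$ frames and a node $i$. Define
\[w^{(\tau)}=(I-zA_{[\tau+1]})^{-1}\cdots(I-zA_{[m]})^{-1}\bone,\qquad h^{(\tau)}=e_i^TX^{(\tau)}w^{(\tau)},\]
and $\psi_\tau=\Lambda(h^{(\tau)})$. Then $\psi_0=x_i\geq1$, and $\psi_m$ is the estimate. By \eqref{eq:inv}, $h^{(\tau)}(\zeta)\le e^L$. Let $\bar w$ be the truncation of $w^{(\tau)}$ to degree $K$. With $Y,Y'$ taken from the $\tau$th update, put
\[b_1=\Lambda(e_i^TY\bar w),\qquad b_2=\Lambda(e_i^TY'\bar w),\qquad b_3=\Lambda(e_i^TX^{(\tau)}\bar w).\]

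The polynomial $e_i^TY\bar w$ agrees with $h^{(\tau-1)}$ up to degree $K$ and is dominated by it in higher degrees. The same is true of $e_i^TX^{(\tau)}\bar w$ and $h^{(\tau)}$. Lemma \ref{lem:trunc} gives
\[0\le\psi_{\tau-1}-b_1\le\delta,\qquad 0\le\psi_\tau-b_3\le\delta .\]
In step 2, for each $l\le K$, the number $\sum_ky_k\mathbf a_k^T\mathbf b_l$ approximates both $\Lambda(z^ly)$ and $\Lambda(z^ly')$ with relative error at most $\delta$. As $\bar w$ has nonnegative coefficients, $|b_2-b_1|\le3\delta b_1$. Finally,
\[\Lambda(z^k\bar w_j)\le E_\alpha(t)\bar w_j(1)\le E_\alpha(t)\zeta^{-K}e^L\]
for all $k$ and $j$, so the choice of $\eta$ gives $0\le b_2-b_3\le\delta b_2+\delta$. Together, these inequalities yield
\[|\psi_\tau-\psi_{\tau-1}|\le4\delta\psi_{\tau-1}+2\delta .\]
The right-hand side is at most $10\delta\psi_0$ as long as $\psi_{\tau-1}\le2\psi_0$. By induction, $|\psi_\tau-\psi_0|\le10\tau\delta\psi_0\le\varepsilon\psi_0$ for all $\tau\le m$.
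\end{proof}

\begin{remark}
The update takes polynomially many exact arithmetic operations, given the explicit vectors $\mathbf a_k$ of Appendix \ref{app:rank}. Step 1 is the recurrence $Y_k=X_k+Y_{k-1}A$ between coefficient matrices. Step 2 removes one term at a time, using a linear relation among $J+2$ vectors. The total is $O(n^3K+n^2KJ^3)$ operations per frame. The saving is asymptotic and concerns memory; we do not claim a gain in running time.
\end{remark}

\subsection{A lower bound for all algorithms}
We now show that the power of $N$ in Theorem \ref{thm:upper} is optimal, and so is the power of $n$.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $R>1$ there are $c,N_0>0$ such that the following holds for $N\ge N_0$. Suppose that an update algorithm with $D$ bits of memory, for each network with $N$ frames in a given class and each node, returns the final centrality of that node within a factor $R$ with probability at least $2/3$.
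\begin{enumerate}
\item For the class of undirected networks, if $2\le n\le e^{cL}$, then $D\ge cn^2\sqrt L$.
\item For the class of unweighted directed networks whose frames have all in- and out-degrees at most one, if $n\ge3$, then $D\ge c\min\{n^2\sqrt L,\,nN\}$.
\end{enumerate}
\end{theorem}

A network of the second class can be stored in $O(nN\log n)$ bits. Hence both items are sharp up to logarithmic factors.

The idea is to write about $\sqrt L$ bits between each pair of nodes, using walks of a different typical length for each bit. A loop of suitable duration, placed at the terminal node, then makes one bit dominate the others. We isolate this step as a lemma.

\begin{lemma}[Retrieval]\label{lem:ret}
For $V\ge1$ and $R'>1$ there are $S\ge1$ and $c_1>0$ such that the following holds for all large $\kappa$. Let $W>0$, and let $h_1,\dots,h_r$ be nonnegative series such that, for all $s$ and $s'$,
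\begin{equation}\label{eq:hyp}
\begin{gathered}
W/V\le h_s(z_\kappa)\le VW,\qquad\sigma^2(h_s)\le V\kappa,\qquad\mu(h_s)\le\kappa/10,\\
|\mu(h_s)-\mu(h_{s'})|\ge S\sqrt\kappa\,|s-s'|.
\end{gathered}
\end{equation}
Then for each $s$ there is an integer $m_s\le\kappa/z_\kappa$ with $m_s\nu\ge4\kappa/5$ such that, with $T_s=c_1\Phi_\kappa We^{m_s\nu}$,
\[\Lambda\big(h_s(1-z)^{-m_s}\big)\ge R'T_s,\qquad\sum_{s'\ne s}\Lambda\big(h_{s'}(1-z)^{-m_s}\big)\le T_s/2 .\]
\end{lemma}
\begin{proof}
Take $m_s=\lfloor(\kappa-\mu(h_s))/\lambda\rfloor$. The bounds on $m_s$ follow from $\lambda\ge z_\kappa$ and $\nu/\lambda\to1$. By \eqref{eq:loop}, the series $h_{s'}(1-z)^{-m_s}$ has variance at most $(V+2)\kappa$, and its mean is within $1$ of $\kappa+\mu(h_{s'})-\mu(h_s)$. Lemma \ref{lem:tilt}(ii) gives the first inequality with $c_1=c_{V+2}/(VR')$. For $s'\ne s$, the mean is at distance at least $S\sqrt\kappa|s-s'|/2$ from $\kappa$. By Lemma \ref{lem:tilt}(iii) and $\sum_{k\ne0}k^{-2}<4$, the sum over $s'\neq s$ is at most $16C_{V+2}VS^{-2}\Phi_\kappa We^{m_s\nu}$. This is at most $T_s/2$ if $S$ is large enough.
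\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $R'=2R^2$. By \eqref{eq:stirling}, there is a constant $c_0>0$ such that $\kappa=c_0L$ satisfies $\kappa/z_\kappa\le N/4$ for large $N$.

In each case we encode an array of bits $B_{ijs}$, with $1\le i,j\le p$ and $1\le s\le r$, in a network that has nodes $u_i$ and $v_j$. Its number of frames does not depend on the bits. To query $B_{ijs}$, we append $m_s$ frames consisting of a unit loop at $v_j$, and then pad with empty frames up to $N$. We shall show that the walks leaving $u_i$ have the generating function
\begin{equation}\label{eq:split}
\sum_{s'=1}^rB_{ijs'}h_{s'}(z)(1-z)^{-m_s}+\mathcal E(z),\qquad \mathcal E(z_\kappa)=o(We^{m_s\nu}),
\end{equation}
where the $h_s$ satisfy \eqref{eq:hyp} and do not depend on the bits, and $\mathcal E$ has nonnegative coefficients. The estimate for $\mathcal E$ holds as $N\to\infty$, uniformly in $n$, the bits and the query.

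Granting this, Lemma \ref{lem:tilt}(i) gives $\Lambda(\mathcal E)\le T_s/2$ for large $N$. By Lemma \ref{lem:ret},
\begin{equation}\label{eq:dich}
x_{u_i}\ge R'T_s\ \text{ if }B_{ijs}=1,\qquad x_{u_i}\le T_s\ \text{ if }B_{ijs}=0 .
\end{equation}
An estimate within a factor $R$ separates these cases. Thus any chosen bit can be recovered, with probability at least $2/3$, from the string held just before the query. A randomized message with this property for $\mathcal N$ arbitrary bits must have length $\Omega(\mathcal N)$; this is the one-way communication bound for the index problem \cite{KNR}. It remains to construct the networks and count the bits.

\emph{Item 1.} Take $S$ from Lemma \ref{lem:ret} with $V=1$, and let
\[p=\lfloor n/2\rfloor,\qquad\ell=\lceil S\sqrt\kappa/\lambda\rceil,\qquad r=\lfloor\sqrt\kappa/(40S)\rfloor,\qquad\eta=e^{-\kappa/2}.\]
Then $r\ell\nu\le r\ell\lambda\le\kappa/20$. Taking $c\le c_0/10$, we also have $p\le e^{\kappa/10}$, so $rp\eta\to0$. The network consists of $r$ rounds. Round $s$ begins with $\ell$ frames that have a unit loop at every $u_i$. It ends with one frame that has an undirected edge of weight $\eta e^{-s\ell\nu}$ between $u_i$ and $v_j$ whenever $B_{ijs}=1$. All row sums are at most one. Including the query, there are at most $r\ell+r+\kappa/z_\kappa\le2\kappa/z_\kappa\le N$ frames.

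The walks from $u_i$ to $v_j$ that use exactly one non-loop edge give the sum in \eqref{eq:split}, with
\[h_s(z)=\eta e^{-s\ell\nu}z(1-z)^{-s\ell}.\]
By \eqref{eq:loop}, $h_s(z_\kappa)=\eta z_\kappa=:W$, $\mu(h_s)=1+s\ell\lambda$ and $\sigma^2(h_s)\le\kappa/10$. Hence \eqref{eq:hyp} holds.

Every other walk from $u_i$ either avoids the query frames or uses at least two non-loop edges. We bound their generating functions at $z_\kappa$ by multiplying the largest row sums of the factors. The first kind contributes at most
\[e^{r\ell\nu}(1-p\eta)^{-r}\le2e^{\kappa/20}.\]
There are at most $r^k$ ways to assign $k$ non-loop edges to rounds, so the second kind contributes at most
\[e^{r\ell\nu}e^{m_s\nu}\sum_{k\ge2}(rp\eta)^k\le2r^2e^{-3\kappa/4}e^{m_s\nu}.\]
Since $m_s\nu\ge4\kappa/5$, it follows that
\[\frac{\mathcal E(z_\kappa)}{We^{m_s\nu}}\le\frac{2(1+r^2)}{z_\kappa}\,e^{-\kappa/4}\to0 .\]
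This proves \eqref{eq:split}. The number of bits is $p^2r=\Omega(n^2\sqrt L)$.

\emph{Item 2.} Small weights are no longer available to equalize the values $h_s(z_\kappa)$. Instead we use two ways of generating walks that grow at the same rate at $z_\kappa$ but produce different mean lengths. One of them is a loop. For the other, give each $u_i$ a companion node $u_i'$ and let $b=\lceil1/z_\kappa\rceil$. A \emph{period} consists of $b$ frames with the edges $u_i\to u_i'$, for all $i$, followed by $b$ frames with the edges $u_i'\to u_i$. On each pair $(u_i,u_i')$, the product of its resolvents is
\[G(z)=\begin{pmatrix}1&bz\\0&1\end{pmatrix}\begin{pmatrix}1&0\\bz&1\end{pmatrix}=\begin{pmatrix}1+b^2z^2&bz\\bz&1\end{pmatrix}.\]
If $bz=2\sinh\vartheta$, this symmetric matrix has eigenvalues $e^{\pm2\vartheta}$. Checking $k=0,1$, we find that the $(1,1)$ entry of $G(z)^k$ is
\[F_k(z)=\frac{\cosh((2k+1)\vartheta)}{\cosh\vartheta}=e^{2k\vartheta}\,\frac{1+e^{-(4k+2)\vartheta}}{1+e^{-2\vartheta}} .\]
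Let $\theta$ be the value of $\vartheta$ at $z_\kappa$. Since $1\le bz_\kappa\le2$, we have $0.48<\theta<0.89$, and therefore $\theta-\tanh\theta>1/40$. In this range, the logarithm of the last fraction has first and second derivatives bounded independently of $k$. Using $z\frac d{dz}=\tanh\vartheta\frac d{d\vartheta}$, we obtain, with absolute implied constants,
\begin{equation}\label{eq:F}
\tfrac12\le e^{-2k\theta}F_k(z_\kappa)\le1,\quad\ \mu(F_k)=2k\tanh\theta+O(1),\quad\ \sigma^2(F_k)\le2k+O(1).
\end{equation}

Take $S$ from Lemma \ref{lem:ret} with $V=6$, and let
\[\ell=\lceil30S\sqrt\kappa\rceil,\quad r=\Big\lfloor\frac\kappa{40\ell}\Big\rfloor,\quad d_s=\Big\lfloor\frac{2s\ell\theta}\nu\Big\rfloor,\quad p=\min\Big\{\Big\lfloor\frac n3\Big\rfloor,\Big\lfloor\frac N{2r}\Big\rfloor\Big\}.\]
For $s=1,\dots,r$, round $s$ consists of $\ell$ periods, then $d_s-d_{s-1}$ frames with a loop at every $v_j$, and then $p$ further frames. The $k$th of these contains the edges $u_i\to v_j$ with $j-i\equiv k\pmod p$ and $B_{ijs}=1$. All degrees are at most one. Including the query, the number of frames is at most
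\[2br\ell+d_r+pr+\kappa/z_\kappa\le2\kappa/z_\kappa+pr\le N.\]

The walks from $u_i$ to $v_j$ give exactly the sum in \eqref{eq:split}, with
\[h_s(z)=zF_{s\ell}(z)(1-z)^{-(d_r-d_s)} .\]
Put $W=z_\kappa e^{2r\ell\theta}$. By \eqref{eq:loop} and \eqref{eq:F}, we have $1/(2e)\le h_s(z_\kappa)/W\le e$ and
\[\mu(h_s)=2s\ell\tanh\theta+2(r-s)\ell\theta\lambda/\nu+O(1).\]
For large $\kappa$ we have $\theta\le\theta\lambda/\nu\le1$. Consequently $\mu(h_s)\le2r\ell+O(1)\le\kappa/10$, $\sigma^2(h_s)\le4r\ell+O(1)\le\kappa$, and
\[\mu(h_s)-\mu(h_{s+1})\ge2\ell(\theta-\tanh\theta)-O(1)\ge\ell/20-O(1)\ge S\sqrt\kappa .\]
Hence \eqref{eq:hyp} holds. The other walks from $u_i$ end at $u_i$, at $u_i'$, or at some $v_{j'}\ne v_j$. The entries of $G(z_\kappa)^{r\ell}$ are at most $e^{2r\ell\theta}$, so $\mathcal E(z_\kappa)\le(2/z_\kappa+6pr)W$. Since $pr\le N$ and $m_s\nu\ge4\kappa/5$, this proves \eqref{eq:split}.

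Finally, run $\lfloor n/(3p)\rfloor$ copies of this construction simultaneously on disjoint sets of nodes, each with its own array. As $r=\Theta(\sqrt L)$, the number of bits is at least $npr/6=\Omega(\min\{n^2\sqrt L,nN\})$.
\end{proof}

Centralities are mostly used to compare nodes, and this task is no cheaper.

\begin{corollary}[Ranking]
Under the assumptions of Theorem \ref{thm:lower} on $n$ and $N$, and for $n\ge6$, its bounds also hold, with a smaller $c$, for algorithms that only have to do the following: given two nodes whose final centralities differ by a factor of at least $R$, identify the more central one with probability at least $2/3$.
\end{corollary}
\begin{proof}
For large $N$, both constructions have $p\ge2$. Restrict them to arrays with $B_{2i,j,s}=1-B_{2i-1,j,s}$, which leaves at least a third of the bits free. Neither the query frames nor $T_s$ depend on $i$. By \eqref{eq:dich}, the centralities of $u_{2i-1}$ and $u_{2i}$ differ by a factor of at least $R'>R$, and their order reveals the queried bit.
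\end{proof}

\begin{remark}
The constructions do not depend on loops or on backtracking. If $C$ is a permutation matrix, replacing every frame $A$ by $A\otimes C$ gives each copy of a node the centrality of the original. A transposition removes all loops and preserves symmetry. A directed $3$-cycle removes all loops and makes every walk nonbacktracking. Hence, with three times as many nodes, the lower bounds of Theorems \ref{thm:linear} and \ref{thm:lower} hold on directed networks when only nonbacktracking walks are counted. We do not claim matching upper bounds for that variant.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AY}
{\sc J.~D. Andersson and A.~Yehudayoff}, {\em On the space complexity of online convolution}, arXiv:2505.00181, (2025).

\bibitem{AD}
{\sc F.~Arrigo and F.~Durastante}, {\em Mittag-Leffler functions and their applications in network science}, SIAM J. Matrix Anal. Appl., 42 (2021), pp.~1581--1601.

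\bibitem{AH}
{\sc F.~Arrigo and D.~J. Higham}, {\em Sparse matrix computations for dynamic network centrality}, Appl. Netw. Sci., 2 (2017), article 17.

\bibitem{AHNW}
{\sc F.~Arrigo, D.~J. Higham, V.~Noferini, and R.~Wood}, {\em Dynamic Katz and related network measures}, Linear Algebra Appl., 655 (2022), pp.~159--185.

\bibitem{BKS}
{\sc B.~Beckermann, D.~Kressner, and M.~Schweitzer}, {\em Low-rank updates of matrix functions}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~539--565.

\bibitem{BGSS}
{\sc K.~Bergermann, F.~Gravili, V.~Simoncini, and M.~Stoll}, {\em Edge-based Katz centralities for spatio-temporal multiplex networks}, arXiv:2609.24638, (2026).

\bibitem{CS}
{\sc E.~Cohen and M.~Strauss}, {\em Maintaining time-decaying stream aggregates}, in Proceedings of the ACM Symposium on Principles of Database Systems, 2003.

\bibitem{FS}
{\sc P.~Flajolet and R.~Sedgewick}, {\em Analytic Combinatorics}, Cambridge University Press, 2009.

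\bibitem{GPHE}
{\sc P.~Grindrod, M.~C. Parsons, D.~J. Higham, and E.~Estrada}, {\em Communicability across evolving networks}, Phys. Rev. E, 83 (2011), p.~046120.

\bibitem{KNR}
{\sc I.~Kremer, N.~Nisan, and D.~Ron}, {\em On randomized one-round communication complexity}, Comput. Complexity, 8 (1999), pp.~21--49.

\bibitem{LL}
{\sc C.~Litterer and T.~Lyons}, {\em High order recombination and an application to cubature on Wiener space}, Ann. Appl. Probab., 22 (2012), pp.~1301--1327.

\bibitem{NVW}
{\sc V.~Noferini, S.~Vrontos, and R.~Wood}, {\em Efficient computation of $f$-centralities and nonbacktracking centrality for temporal networks}, arXiv:2410.17352, (2024).

\bibitem{OMK}
{\sc L.~Oettershagen, P.~Mutzel, and N.~M. Kriege}, {\em Temporal walk centrality: Ranking nodes in evolving networks}, in Proceedings of the ACM Web Conference, 2022.

\bibitem{Song}
{\sc Y.~Song}, {\em The cost of long memory: State, context, and stability complexity in sequence models}, arXiv:2610.08816, (2026).

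\bibitem{TW}
{\sc L.~N. Trefethen and J.~A.~C. Weideman}, {\em The exponentially convergent trapezoidal rule}, SIAM Rev., 56 (2014), pp.~385--458.

\bibitem{Turan}
{\sc P.~Tur\'an}, {\em On a New Method of Analysis and Its Applications}, Wiley, New York, 1984.

\end{thebibliography}

\appendix
\section{Estimates for Mittag-Leffler coefficients}\label{app}
Here we prove the three lemmas of Subsection \ref{sec:ML}.

\subsection{Truncation}
\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Since $L\le N$, we have $\zeta\le1/2$, and so $(1-\zeta)^{-N}\le e^{2N\zeta}=e^L$. Since $N\le L^{1+\alpha}$, we also have $\zeta\ge L^{-\alpha}/2$. The inequality $\Gamma(y+1)\ge(y/e)^y$ now gives
\[\gamma_k\le\big(t(e/(\alpha k))^\alpha\big)^k\le(\zeta/e)^k\qquad(k\ge C_0L)\]
for a suitable $C_0\ge1$. Therefore $\sum_{k>K}\gamma_kh_k\le e^{-K}h(\zeta)\le e^{L-K}\le\delta$.
\end{proof}

\subsection{Relative low-rank approximation}\label{app:rank}
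We use the following bound for the trapezoidal rule \cite[Theorem 5.1]{TW}. Let $F$ be analytic in the strip $|\operatorname{Im}v|<y_0$ and tend to zero uniformly there as $|v|\to\infty$. If $\int_\R|F(v+iy)|\,dv\le M_0$ for $|y|<y_0$, then for every step $\omega>0$,
\begin{equation}\label{eq:trap}
\Big|\omega\sum_{j\in\mathbb Z}F(j\omega)-\int_\R F\Big|\le\frac{2M_0}{e^{2\pi y_0/\omega}-1}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Put $p=\alpha k+1$, $q=\alpha l+1$ and $P=\alpha K+1$, so that $1\le p,q\le P$. Let $u(v)=e^v/(1+e^v)$ and
\[F(v)=u(v)^p(1-u(v))^q=e^{pv}(1+e^v)^{-p-q}.\]
Euler's beta integral gives $\mathrm B:=\int_\R F=\Gamma(p)\Gamma(q)/\Gamma(p+q)$, and hence
\begin{equation}\label{eq:beta}
\gamma_{k+l}=\gamma_k\gamma_l\,(\alpha k+\alpha l+1)\,\mathrm B .
\end{equation}
We approximate $\mathrm B$ using nodes that do not depend on $k$ or $l$.

Take $y_0=P^{-1/2}$ and $\omega=y_0/\log(1/\delta)$. For real $v$ and $|y|<y_0$, we have $|1+e^{v+iy}|\ge(1+e^v)\cos(y/2)$ and $\cos(y/2)^{p+q}\ge(1-1/(8P))^{2P}\ge3/4$. Thus \eqref{eq:trap} applies with $M_0=4\mathrm B/3$, and its right-hand side is $8\mathrm B/(3(\delta^{-2\pi}-1))\le\delta\mathrm B/2$.

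For $v\le v_0:=-\log(4P)$, we have $F'/F=p-(p+q)u\ge1/2$. So $F$ is increasing there, and $F(v-s)\le e^{-s/2}F(v)$ for $s\ge0$. With $s=2\log(4/\delta)$,
\[\omega\sum_{j\omega\le v_0-s-\omega}F(j\omega)\le\int_{-\infty}^{v_0-s}F\le e^{-s/2}\mathrm B=\delta\mathrm B/4 .\]
The right tail is bounded in the same way, by exchanging $p$ and $q$. Hence the indices with $|j\omega|\le|v_0|+s+\omega$ give $\mathrm B$ with relative error at most $\delta$. Their number is $O(\sqrt K\log^2(K/\delta))$. For each of them, let $u_j=u(j\omega)$, and give $\mathbf a_k$ and $\mathbf b_l$ the two coordinates
\[\omega\gamma_ku_j^{\alpha k+1}\,(\alpha k,\ 1)\qquad\text{and}\qquad\gamma_l(1-u_j)^{\alpha l+1}\,(1,\ \alpha l+1),\]
respectively. The claim follows from \eqref{eq:beta}.
\end{proof}

\subsection{Localization}
\begin{proof}[Proof of Lemma \ref{lem:tilt}]
For $y\ge0$ let $\Delta(y)=\phi(\kappa)+\phi'(\kappa)(y-\kappa)-\phi(y)$. Then $\gamma_k=\Phi_\kappa z_\kappa^ke^{-\Delta(k)}$. If the random variable $X$ takes the value $k$ with probability $h_kz_\kappa^k/h(z_\kappa)$, it follows that
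\[\Lambda(h)=\Phi_\kappa h(z_\kappa)\,\mathbb E\,e^{-\Delta(X)} .\]
We have $\Delta(\kappa)=\Delta'(\kappa)=0$, and $\Delta''(y)=\alpha^2\sum_{j\ge1}(\alpha y+j)^{-2}$ lies between two positive multiples of $1/(1+y)$. In particular $\Delta\ge0$, which proves (i). Moreover, there are constants $c,C>0$ such that
\[c(y-\kappa)^2/\kappa\le\Delta(y)\le C(y-\kappa)^2/\kappa\qquad(|y-\kappa|\le\kappa/2).\]

Under the assumptions of (ii), Chebyshev's inequality shows that $|X-\kappa|\le3\sqrt{V\kappa}$ with probability at least $3/4$. If $\kappa\ge36V$, then $\Delta(X)\le9CV$ on this event. This proves (ii).

By convexity, $\Delta(y)\ge c|y-\kappa|/\sqrt\kappa$ whenever $|y-\kappa|\ge\sqrt\kappa$. Hence there is a constant $C'$ with $e^{-\Delta(y)}\le C'\kappa/(y-\kappa)^2$ for all $y\ne\kappa$. Let $d=|\mu(h)-\kappa|$. By Chebyshev's inequality, the event $|X-\kappa|<d/2$ has probability at most $4V\kappa/d^2$. Outside this event, $e^{-\Delta(X)}\le4C'\kappa/d^2$. Therefore $\mathbb E\,e^{-\Delta(X)}\le4(V+C')\kappa/d^2$, which proves (iii).
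\end{proof}

\end{document}
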